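# Demystifying the Tail of Nonconvex SGD with One Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Dutta et al. (2023) proved that stochastic gradient descent (SGD), run for $T=O(\eta^{-2}\epsilon^{-2})$ steps on a smooth nonconvex function, has an $\epsilon$-stationary point among its last $\eta T$ iterates. We prove this in a few lines, directly from the assumptions and with the same stepsize. The proof follows one quantity: the shifted function gap plus the squared gradients accumulated so far. This quantity can at most triple during the run. No weights, geometric sums, or separate bound on the function gap are needed, and the main term of the iteration budget falls by a factor of four. The same inequality handles decreasing stepsizes and the density of the stationary iterates.

## 1 Introduction

Empirical risk minimization asks us to solve

$$\min_{x\in\mathbb R^d}\Big[F(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],$$

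where $F$ is smooth but need not be convex. From a fixed point $x_0$, with deterministic stepsizes $\gamma_t>0$, SGD iterates

$$x_{t+1}=x_t-\gamma_tg_t,\qquad \mathbb E[g_t\mid x_t]=\nabla F(x_t).$$

Call $x_t$ *$\epsilon$-stationary* if $\mathbb E\|\nabla F(x_t)\|^2\le\epsilon$. The usual guarantee places such an iterate somewhere in the run. The main theorem of Dutta et al. (2023), their Theorem 3, places one in any prescribed final fraction of the run, with an explicit budget. *How much of their analysis does this conclusion need?*

Our contributions are as follows.

- **A shorter proof.** Theorems 1 and 2 below give the main theorem with a smaller budget and one hypothesis fewer. The whole argument is displays (1)–(4), and it quotes no earlier result.
- **One argument for the other cases.** Decreasing stepsizes and density follow from the same bound (Theorems 3 and 4). Appendix A also recovers the exact logarithmic density formula of Dutta et al.
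- **Corrections.** Three companion statements in that paper, its Theorems 2, 4 and 6, need adjustment. We prove adjusted versions and give counterexamples to the printed ones in §5. The main proof does not depend on this material.

## 2 Brief literature review

**Nonconvex SGD.** Ghadimi and Lan (2013) obtained the $O(1/\sqrt T)$ rate under bounded variance, where the descent inequality telescopes. Under the expected smoothness condition of Khaled and Richtárik (2020), the noise grows with the function gap, and plain telescoping fails.

**Existing proofs** deal with this in three ways.

1. Khaled and Richtárik, following Stich (2019), construct weights that restore telescoping. They then estimate the weights and the weighted noise sum. Restricting their Lemma 2 to the tail is the shortest earlier route to a tail bound that we know.
2. Lei et al. (2020) make two passes. They first bound the function gap, then substitute that bound into the recursion and sum.
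3. Dutta et al. (2023) unroll the recursion for constant stepsizes, evaluate a geometric series, and estimate both sides. For decreasing stepsizes they use weights, integral comparisons and the AM–GM inequality.

We put the gradient sum inside the quantity being estimated. The recursion then has no additive term, so there is nothing to unroll or telescope.

**Origin of the idea.** Estimating an energy together with its accumulated dissipation is a classical Gronwall device; see Heywood and Rannacher (1990, Lemma 5.1). A discounted version underlies the theorem of Robbins and Siegmund (1971). Wu (2026) applies a stopping argument to the function gap plus accumulated squared gradients to obtain confidence bounds for SGD. We claim neither this device nor the descent inequality (1) as new. Our contribution is the resulting short proof of the tail theorem.

## 3 Assumptions

We work in the setting of Dutta et al.

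**Assumption 1 (Global minimum).** $F$ attains its minimum value $F_\star$.

**Assumption 2 (Smoothness).** Each $f_i$, and therefore $F$, satisfies the quadratic upper bound with constant $L>0$. We use only

$$F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.$$

**Assumption 3 (Expected smoothness).** For some $A>0$ and $B,C\ge0$,

$$\mathbb E[\|g_t\|^2\mid x_t]\le 2A(F(x_t)-F_\star)+B\|\nabla F(x_t)\|^2+C.$$

*Remark 1.* The original theorem also divides by $A$. If Assumption 3 holds with $A=0$, it holds with every $A>0$. Taking $y=x-\nabla F(x)/L$ in Assumption 2 gives $\|\nabla F(x)\|^2\le2L(F(x)-F_\star)$. Induction on $t$ then shows that all expectations below are finite.

## 4 Analysis

Write $r_t=\mathbb E\|\nabla F(x_t)\|^2$ and $\delta_t=\mathbb EF(x_t)-F_\star$. Fix $\epsilon>0$, $\eta\in(0,1]$ and an integer $T\ge1$. The *tail* $W$ is the set of integers in $[(1-\eta)T,T]$, so $|W|=\lfloor\eta T\rfloor+1>\eta T$. Let $S_{\epsilon,\eta}=\{t\in W:r_t\le\epsilon\}$.

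The quantity we follow is

$$\Phi_t:=2\delta_t+\frac CA+\sum_{s=0}^{t-1}\gamma_sr_s .$$

**Theorem 1.** *Under Assumptions 1–3, if $LB\gamma_t\le1$, then $\Phi_{t+1}\le(1+LA\gamma_t^2)\,\Phi_t$.*

*Proof.* Apply Assumption 2 to $x_t$ and $x_{t+1}$, and take expectations. Unbiasedness and Assumption 3 give

$$\delta_{t+1}-\delta_t\le-\gamma_tr_t+\tfrac12L\gamma_t^2\,(2A\delta_t+Br_t+C).\tag{1}$$

Since $LB\gamma_t^2r_t\le\gamma_tr_t$,

$$\Phi_{t+1}-\Phi_t=2(\delta_{t+1}-\delta_t)+\gamma_tr_t\le LA\gamma_t^2\Big(2\delta_t+\frac CA\Big)\le LA\gamma_t^2\,\Phi_t.\qquad\blacksquare\tag{2}$$

**Constant step-size.** The stepsize of Dutta et al. allows $\Phi$ to grow by a factor of at most three. This gives the main theorem.

**Theorem 2 (Main theorem).** *Let Assumptions 1–3 hold, and let $\gamma_t=\gamma=\sqrt{\frac{\ln3}{(T+1)LA}}$. If*

$$T\ge\max\left\{\left(\frac{2\sqrt{2LA}\,(3\delta_0+C/A)}{\epsilon\eta\sqrt{\ln3}}\right)^2,\ \frac{LB^2\ln3}{A}-1\right\},$$

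*then $\mathbb E\|\nabla F(x_t)\|^2\le\epsilon$ for some $t\in[(1-\eta)T,T]$.*

*Proof.* The second bound on $T$ says that $LB\gamma\le1$. Theorem 1 therefore gives $\Phi_{T+1}\le\big(1+\frac{\ln 3}{T+1}\big)^{T+1}\Phi_0\le3\Phi_0$. As $\delta_{T+1}\ge0$,

$$\gamma\sum_{t=0}^Tr_t\le3\Phi_0-\frac CA=2\Big(3\delta_0+\frac CA\Big).\tag{3}$$

Using $|W|>\eta T$, then $T+1\le2T$, and then the first bound on $T$, we get

$$\min_{t\in W}r_t\le\frac1{\eta T}\sum_{t=0}^Tr_t\le\frac{2\sqrt{2LA}\,(3\delta_0+C/A)}{\eta\sqrt{T\ln3}}\le\epsilon.\qquad\blacksquare\tag{4}$$

*Remark 2.* Theorem 3 of Dutta et al. has $4\sqrt{2LA}$ where we have $2\sqrt{2LA}$, and it also requires $T\ge2/\eta$. Theorem 2 therefore contains it. The rest of this paper concerns their companion results.

**Decreasing step-size.** Take any stepsizes with $LB\gamma_t\le1$, and put $a=LA\sum_{t=0}^T\gamma_t^2$. Theorem 1 gives $\Phi_{T+1}\le e^a\Phi_0$. Since $e^a-1\le ae^a$,

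$$\sum_{t=0}^T\gamma_tr_t\le e^a\Phi_0-\frac CA\le e^a\Big(2\delta_0+LC\sum_{t=0}^T\gamma_t^2\Big).\tag{5}$$

Dividing by $\sum_{t=k}^T\gamma_t$ bounds $\min_{k\le t\le T}r_t$, for every such schedule and every $k\le T$.

For $\gamma_t=\gamma_0/\sqrt{t+1}$, write $b=LA\gamma_0^2$ and $\ell=\ln(T+1)$. Substituting $\sum_{t=0}^T\gamma_t^2\le\gamma_0^2(1+\ell)$ and $\gamma_t\ge\gamma_0/\sqrt{T+1}$ into (5) proves the following.

**Theorem 3.** *Under Assumptions 1–3, with $\gamma_t=\gamma_0/\sqrt{t+1}$ and $LB\gamma_0\le1$,*

$$\min_{t\in W}r_t\le\frac1{\eta T}\sum_{t=0}^Tr_t\le e^{b(1+\ell)}\big(2\delta_0+LC\gamma_0^2(1+\ell)\big)\frac{\sqrt{T+1}}{\gamma_0\eta T}.\tag{6}$$

*Remark 3.* Theorem 4 of Dutta et al. assumes $b\ell<1$ and states the bound

$$\frac{\delta_0+\frac12LC\gamma_0^2(1+\ell)}{(1-b\ell)\,\mathcal C},\qquad \mathcal C=\gamma_0\eta\sqrt{T+1}-\frac{LB\gamma_0^2}{2}\ln\frac{T+1}{\lfloor(1-\eta)T\rfloor+1},\tag{7}$$

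which is meaningful when $\mathcal C>0$. We have $\mathcal C\le\gamma_0\eta\sqrt{T+1}$ and $e^{b\ell}(1-b\ell)\le1$. So the bound (6) is at most $2e^b(1+1/T)$ times (7). Because $b<1/\ell$, this factor is below $17$ and tends to $2$. Example 2 shows that (7) cannot be kept exactly.

**Myth: density in the tail needs its own analysis.** At most $\epsilon^{-1}\sum_{t=0}^Tr_t$ indices in the entire run have $r_t>\epsilon$. Removing them from $W$ gives

$$\frac{|S_{\epsilon,\eta}|}{\eta T}\ge1-\frac1{\epsilon\eta T}\sum_{t=0}^Tr_t .$$

The last sum was already bounded in (4) and (6). In (6), the condition $b\ell<1$ gives $b(1+\ell)<1+1/\ln2$, and $LC\gamma_0^2=bC/A$. This proves the following.

**Theorem 4.** *Let Assumptions 1–3 hold and $LB\gamma_t\le1$. With the constant stepsize of Theorem 2,*

$$\frac{|S_{\epsilon,\eta}|}{\eta T}\ge1-\frac{2\sqrt{2LA}\,(3\delta_0+C/A)}{\epsilon\eta\sqrt{T\ln3}}.$$

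*With $\gamma_t=\gamma_0/\sqrt{t+1}$ and $LA\gamma_0^2\ln(T+1)<1$, there is an absolute constant $c$ such that*

$$\frac{|S_{\epsilon,\eta}|}{\eta T}\ge1-c\,\frac{2\delta_0+C/A}{\epsilon\eta\gamma_0\sqrt T}.$$

*Remark 4.* The second bound is Theorem 6 of Dutta et al. with the restriction and the dependence on $\gamma_0$ made explicit. The restriction makes $\gamma_0$ depend on $T$. Example 3 shows that an arbitrary fixed $\gamma_0$ does not suffice.

*Remark 5.* We used only the size of $W$. Theorems 2–4 therefore hold for any subset of $\{0,\dots,T\}$ with at least $\eta T$ elements in place of the tail.

## 5 Evidence from examples

The following examples explain why three companion statements had to be adjusted. In each, $n=d=1$, Assumptions 1–3 hold, and $LB\gamma_t\le1$.

**Example 1 (General stepsizes).** Theorem 2 of Dutta et al. asserts that, for $1\le k\le T$,

$$\min_{k\le t\le T}r_t\le\Big(2\delta_0+\frac CA\Big)LA\gamma_k\prod_{t=1}^k(1+LA\gamma_t^2).$$

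Take $F(x)=x^2/2$ with exact gradients, $x_0=1$, $L=A=B=1$, $C=0$ and $\gamma_t=\gamma=1/(4T)$. For every $t\le T$ we have $r_t=(1-\gamma)^{2t}\ge1/2$. The asserted bound is at most $e^{1/16}/4<1/2$. Proposition 2 below restores the missing factors.

**Example 2 (The constant in (7)).** Let $F'(x)$ equal $0$ for $x\le-1$, equal $-1-x$ on $[-1,1]$, and equal $x-3$ for $x\ge1$. Use exact gradients with $x_0=0$, $L=B=\gamma_0=T=1$, $C=0$, $A=0.01$ and $\eta=0.95$. Then $\delta_0=7/2$, $W=\{1\}$, $x_1=1$ and $r_1=4$. The value of (7) is below $3.6$, so it does not bound $\min_{t\in W}r_t$.

**Example 3 (Density with fixed $\gamma_0$).** Let $F(x)=-x$ for $x\le0$ and $F(x)=x-\sin(2\pi x)/\pi$ for $x\ge0$. Then $L=4\pi$ and $F_\star\le0$. At every integer $m\ge0$ we have $F(m)=m$ and $F'(m)=-1$.

Set $\gamma_0=1/L$ and $\gamma_t=\gamma_0/\sqrt{t+1}$, and draw independent $\xi_t\sim\mathrm{Bernoulli}(\gamma_t)$. If $x_t$ is an integer and $x_t\ge\gamma_0\sqrt{t+1}$, put $g_t=-\xi_t/\gamma_t$. Otherwise use the exact gradient. This estimator is unbiased, and in the first case its second moment is $1/\gamma_t\le x_t/\gamma_0^2$. So Assumption 3 holds with $A=1/(2\gamma_0^2)$, $B=1$ and $C=0$.

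Since $\sum_t\operatorname{Var}(\xi_t)/(t+1)<\infty$, Kolmogorov's strong law gives $\sum_{s<t}\xi_s\sim2\gamma_0\sqrt t$ almost surely. For a large enough integer $x_0$, the event

$$x_0+\sum_{s<t}\xi_s\ge\gamma_0\sqrt{t+1}\quad\text{for all }t$$

therefore has probability at least $1/2$. On this event the first case always applies, so $F'(x_t)=-1$ for all $t$. Hence $r_t\ge1/2$ for all $t$, and $S_{\epsilon,\eta}$ is empty for every $T$ when $\epsilon<1/2$.

> **Open question.** The estimator in Example 3 depends on $t$, as the assumptions allow. Can the same failure occur with uniform sampling from a fixed finite sum?

## 6 Conclusion

The tail theorem for nonconvex SGD follows from two facts: $\Phi_t$ at most triples, and the tail has more than $\eta T$ indices. The same reasoning bounds the number of nonstationary iterates in the whole run, so existence and density come from a single estimate.

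## References

- A. Dutta, E. H. Bergou, S. Boucherouite, N. Werge, M. Kandemir and X. Li. Demystifying the myths and legends of nonconvex convergence of SGD. arXiv:2310.12969, 2023.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4):2341–2368, 2013.
- J. G. Heywood and R. Rannacher. Finite-element approximation of the nonstationary Navier–Stokes problem. Part IV: Error analysis for second-order time discretization. *SIAM Journal on Numerical Analysis*, 27(2):353–384, 1990.
- A. Khaled and P. Richtárik. Better theory for SGD in the nonconvex world. arXiv:2002.03329, 2020.
- Y. Lei, T. Hu, G. Li and K. Tang. Stochastic gradient descent for nonconvex learning without bounded gradient assumptions. *IEEE Transactions on Neural Networks and Learning Systems*, 31(10):4394–4400, 2020.
- H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257, 1971.
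- S. U. Stich. Unified optimal analysis of the (stochastic) gradient method. arXiv:1907.04232, 2019.
- W. B. Wu. Ordinary nonconvex SGD under distance-dependent moments: Finite-horizon stationarity and Nagaev bounds. arXiv:2609.30499, 2026.

## A Proofs of two refinements

Throughout, Assumptions 1–3 hold and $LB\gamma_t\le1$. With $v_t=2\delta_t+C/A$ and $q_t=1+LA\gamma_t^2$, the first inequality in (2) reads

$$v_{t+1}\le q_tv_t-\gamma_tr_t.\tag{8}$$

### A.1 The logarithmic density bound

The next statement is Theorem 5 of Dutta et al., under the stepsize conditions used in their derivation.

**Proposition 1.** *Let $\gamma_t=\gamma$ and $q=1+LA\gamma^2$, with $q^{T+1}\le3$. Then*

$$\frac{|S_{\epsilon,\eta}|}{\eta T}\ge1-\frac{\ln\big(1+(6\delta_0L\gamma A+2CL\gamma)/\epsilon\big)}{\eta T\ln q}.$$

*Proof.* Let $N_t$ count the indices $s<t$ with $r_s>\epsilon$. Put $z=\epsilon/(LA\gamma)$ and $\Psi_t=v_t+z(q^{N_t}-1)$.

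If $r_t\le\epsilon$, then $N_{t+1}=N_t$, and (8) gives $\Psi_{t+1}\le q\Psi_t$. If $r_t>\epsilon$, then $\gamma r_t>(q-1)z$, so again

$$\Psi_{t+1}\le qv_t-(q-1)z+z(q^{N_t+1}-1)=q\Psi_t.$$

Thus $z(q^{N_{T+1}}-1)\le3v_0-C/A=6\delta_0+2C/A$. Solve for $N_{T+1}$ and use $|S_{\epsilon,\eta}|\ge\eta T-N_{T+1}$. ∎

### A.2 The corrected bound for general stepsizes

Let $P_t=\prod_{s=0}^{t-1}q_s$. Apart from indexing, the next bound is Theorem 2 of Dutta et al. with the factors $1-P_k/P_{T+1}$ and $1-1/P_k$ restored. For schedules that are not monotone, use (5).

**Proposition 2.** *For nonincreasing stepsizes and $1\le k\le T$,*

$$\Big(1-\frac{P_k}{P_{T+1}}\Big)\min_{k\le t\le T}r_t\le LA\gamma_kP_k\left(2\delta_0+\frac CA-\frac{2\delta_{T+1}}{P_{T+1}}-\frac{1-1/P_k}{LA\gamma_0}\min_{0\le t<k}r_t\right).$$

*Proof.* For a block $i\le t<j$, let $z=\min_{i\le t<j}r_t/(LA\gamma_i)$. On this block $\gamma_tr_t\ge(q_t-1)z$, so (8) gives $v_{t+1}-z\le q_t(v_t-z)$. Hence $(v_j-z)/P_j\le(v_i-z)/P_i$, that is,

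$$z\Big(\frac1{P_i}-\frac1{P_j}\Big)\le\frac{v_i}{P_i}-\frac{v_j}{P_j}.$$

Add the inequalities for $(i,j)=(0,k)$ and $(k,T+1)$, use $v_{T+1}\ge2\delta_{T+1}$, and multiply by $LA\gamma_kP_k$. ∎
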